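# Optimal individual rates of convergence for noiseless regression with adaptively chosen design

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $(p,C)$-smooth function $m:\mathbb R^d\to\mathbb R$ is to be recovered from its exact values at $n$ adaptively chosen points. The error $e_n$ is measured in $L_1(\mu)$ for an unknown probability measure $\mu$. Kohler (2014) obtained $e_n=O(n^{-p/d})$ when $\mu$ has a finite moment of order greater than $1+3p$. For integer $p$ we construct a two-stage estimate with
$$n^{p/d}e_n\to0\qquad\text{and}\qquad\sum_n\frac1n\,\big(n^{p/d}e_n\big)^2<\infty$$
for every such $m$ and every $\mu$, singular or not, with a finite moment of order greater than $p$. In particular, it gains a factor $\sqrt{\log n}$ over the minimax rate outside a set of sample sizes of logarithmic density zero. We show that the square summability is best possible and that no non-adaptive design achieves either property for all such $m$ and $\mu$. For non-integer $p$ the rate $n^{-p/d}$ holds under the same moment condition, and against any sequence of estimates a single function forces this rate at all large sample sizes. For every $p$, a moment of order $p$ is insufficient.

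*AMS classification:* Primary 62G08; secondary 41A25, 65D15.

*Key words and phrases:* adaptive design, individual rate of convergence, $L_1$ error, moment condition, noiseless regression, square function.

## 1 Introduction

Suppose that a function $m:\mathbb R^d\to\mathbb R$ can be evaluated without error at points of our choice. An *estimate* $m_n$ selects at most $n$ points $z_1,z_2,\dots$, each as a function of the values observed before it, and builds from the pairs $(z_i,m(z_i))$ a function $m_n:\mathbb R^d\to\mathbb R$. All these rules are deterministic and Borel measurable, and they may depend on $n$. The design is *non-adaptive* if the points do not depend on the observed values. We study the error
$$e_n(m,\mu)=\int|m_n(x)-m(x)|\,\mu(dx),$$
where the probability measure $\mu$ is not known to the estimate. Smoothness is understood in the Hölder sense.

**Definition 1.** Write $p>0$ as $p=k+\beta$ with $k\in\mathbb N_0$ and $0<\beta\le1$. For $f\in C^k(\mathbb R^d)$ put
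$$[f]_p=\max_{|\alpha|=k}\ \sup_{x\ne z}\frac{|\partial^\alpha f(x)-\partial^\alpha f(z)|}{\|x-z\|^\beta}.$$
For $C>0$ we call $f$ *$(p,C)$-smooth* if $[f]_p\le C$.

For integer $p$ this says that the derivatives of order $p-1$ are Lipschitz continuous.

Kohler (2014) proved that spline quasi-interpolation gives $e_n(m,\mu)=O(n^{-p/d})$ if $\mu$ has bounded support (his Theorem 1) or a finite moment of order $\gamma>1+3p$ (his Theorem 2, whose proof also uses boundedness of $m$). His designs are non-adaptive. He showed that $n^{-p/d}$ is the minimax rate even among adaptive designs. Moreover, for any sequence of estimates and any $a_n\downarrow0$, some fixed $m$ has error larger than $a_nn^{-p/d}$ for infinitely many $n$ (his Theorem 4). For random designs see Kohler and Krzyżak (2013) and Bauer et al. (2017). Individual lower bounds for noisy regression are given in Antos, Györfi and Kohler (2000).

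Unbounded domains have also been treated in the theory of weighted approximation. Wasilkowski and Woźniakowski (2001) give conditions on a weight under which functions with bounded derivatives of integer order $p$ can be recovered on $\mathbb R^d$ at the worst-case rate $n^{-p/d}$. For $d=1$, sharp conditions are in Kuo, Plaskota and Wasilkowski (2016), and imprecisely known weights are treated in Kritzer et al. (2020). For $p\le1$, the sufficiency of a moment of order greater than $p$ is essentially Pierce's lemma in quantization theory (see Graf and Luschgy (2000)). None of these bounds is of smaller order than $n^{-p/d}$.

On convex symmetric classes such as ours, adaptation improves the deterministic worst-case error by at most a factor of two; see Traub, Wasilkowski and Woźniakowski (1988) and the survey of Krieg and Ullrich (2026). Larger gains are known under additional structure, such as isolated singularities (Plaskota, Wasilkowski and Zhao (2008)) or, with noisy data, spatial inhomogeneity (Bull (2013)). That a minimax rate can be beaten at each fixed function is familiar from noisy models (Brown, Low and Zhao (1997)).

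We show that for integer $p$ one round of adaptation improves Kohler's upper bound for *every* $(p,C)$-smooth $m$ and *every* $\mu$ with a moment of order $\gamma>p$. The normalized errors $n^{p/d}e_n(m,\mu)$ tend to zero and are square summable with weights $1/n$. The estimate also retains the minimax rate. Three lower bounds show that this is sharp:

- Every nonincreasing sequence that is square summable in this sense is forced, at all large $n$, by a single function. For non-integer $p$ even a constant sequence is forced.
- Non-adaptive designs cannot achieve the improvement.
- The moment condition, in its general form (4) below, is necessary.

For absolutely continuous $\mu$, some gain at integer $p$ is to be expected from Rademacher's theorem. The difficulty is that the unknown $\mu$ may live on the null set where $m$ has no derivative of order $p$. Our estimate measures how far $m$ has deviated from polynomials near $x$ at all coarser scales, and refines the design near $x$ accordingly. A function that keeps deviating near $x$ therefore attracts more and more points there. The measure of deviation is the square function of Dorronsoro (1985); compare the $\beta$-numbers of Jones (1990). Its use as a design density and the resulting bounds at every point appear to be new.

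We use the following notation. The Euclidean norm is $\|\cdot\|$, and $|G|$ is the Lebesgue measure of $G\subseteq\mathbb R^d$. A cube is a set $Q=a+\ell\,[0,1)^d$, with side $\ell=\ell(Q)$. We write
$$\|f\|_{\infty,Q}=\sup_{x\in Q}|f(x)|,\qquad\|f\|_{2,Q}=\Big(\frac1{|Q|}\int_Qf(x)^2dx\Big)^{1/2}.$$
The partition of $[0,1)^d$ into dyadic cubes of side $2^{-j}$ is $\mathcal Q_j$, and $Q_j(x)$ is its member containing $x$. The upper logarithmic density of $H\subseteq\mathbb N$ is
$$\limsup_{N\to\infty}\ \Big(\sum_{n\le N}\frac1n\Big)^{-1}\sum_{n\le N,\ n\in H}\frac1n .$$
The letter $c$ denotes positive constants which may change from line to line and, unless stated otherwise, depend only on $p$ and $d$.

Section 2 describes the estimate and states the theorems, which are proved in Section 3.

## 2 Main results

We begin with the unit cube. Let $\Pi$ be the space of polynomials of degree at most $k+1$ in each variable, and let $D=(k+2)^d$ be its dimension. For a cube $Q=a+\ell[0,1)^d$ and a shift $s\in[0,1)^d$, consider the $D$ nodes
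$$Z(Q,s)=\Big\{a+\ell\,\frac{\nu+s}{k+2}:\ \nu\in\{0,\dots,k+1\}^d\Big\}\subset Q.$$
Let $I_{Q,s}f\in\Pi$ interpolate $f$ at these nodes, and let $P_Q$ be the orthogonal projection of $L_2(Q)$ onto $\Pi$. Define
$$\omega(f,Q)=\ell(Q)^{-p}\,\|f-P_Qf\|_{2,Q},\qquad S_L(f,x)=\Big(\sum_{j=0}^L\omega(f,Q_j(x))^2\Big)^{1/2}.$$

Put $N_1=(2^d+2)D$ and divide the sample sizes $N\ge N_1$ into the blocks
$$\mathcal N_L=\{N\in\mathbb N:\ N_12^{Ld}\le N<N_12^{(L+1)d}\}\qquad(L\in\mathbb N_0).$$
The size of $\mathcal N_L$ is a multiple of $2^{Ld}$. We can therefore fix shifts $s_N$, $N\in\mathcal N_L$, which take each value in
$$\Sigma_L=\{0,2^{-L},\dots,1-2^{-L}\}^d$$
equally often. For $N\in\mathcal N_L$ the estimate $A_Nm$ is computed in two stages.

*First stage.* Let $\hat m_L=I_{Q,0}m$ on each $Q\in\mathcal Q_L$. Put
$$V_L(x)=S_L(\hat m_L,x)^2,\qquad\rho_L=\Big(\int_{[0,1)^d}V_L(x)^d\,dx\Big)^{1/d},$$
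and
$$r_L(x)=\min\{r\in\mathbb N_0:\ V_L(x)\le2^r\rho_L\}.$$
Both $V_L$ and $r_L$ are constant on each cube of $\mathcal Q_L$. If $\rho_L=0$, both vanish.

*Second stage.* Refine each cube of $\mathcal Q_L$ by $r_L$ further dyadic levels and interpolate again:
$$(A_Nm)(x)=(I_{Q,s_N}m)(x),\qquad\text{where }Q=Q_{L+r_L(x)}(x).$$

Where $r_L\ge1$ we have $2^{r_L}<2V_L/\rho_L$, so $\int2^{dr_L(x)}dx\le1+2^d$. Hence the two stages together use at most $D2^{Ld}(2+2^d)\le N$ values of $m$.

**Theorem 1.** *Let $m$ be $(p,C)$-smooth, let $x\in[0,1)^d$, and put*
$$\Delta_N(m,x)=N^{p/d}\,|(A_Nm)(x)-m(x)|.$$

*a) For all $p>0$ and $N\ge N_1$,*
$$\Delta_N(m,x)\le c\,C.\tag{1}$$

*b) If $p\in\mathbb N$, then*
$$\lim_{N\to\infty}\Delta_N(m,x)=0\tag{2}$$
*and*
$$\sum_{N\ge N_1}\frac{\Delta_N(m,x)^2}{N}\le c\,C^2.\tag{3}$$

There is no exceptional set of points $x$. This is what allows us to integrate against an arbitrary measure.

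We pass to $\mathbb R^d$. Let $w:[0,\infty)\to(0,\infty)$ be nondecreasing with
$$\int_1^\infty t^{d-1}\,w(t)^{-d/p}\,dt<\infty.\tag{4}$$
For $w(t)=1+t^\gamma$ this means $\gamma>p$. The function
$$w(t)=(1+t)^p\,\big(\log(2+t)\big)^{2p/d}\tag{5}$$
satisfies (4) and serves all $\gamma>p$ at once.

Partition $\mathbb R^d$ into the cube $[-1,1)^d$ and, for each $j\in\mathbb N_0$, the $4^d-2^d$ cubes of side $2^j$ that make up $[-2^{j+1},2^{j+1})^d\setminus[-2^j,2^j)^d$. Call this partition $\mathcal W$. Put $w_Q=w(0)$ for the central cube and $w_Q=w(2^j)$ for the cubes of the $j$th shell. Then
$$w_Q\le w(\|x\|)\quad\text{and}\quad1+\|x\|\le c\,\ell(Q)\qquad(x\in Q\in\mathcal W).\tag{6}$$
By (4) and monotonicity, $W=\sum_{Q\in\mathcal W}|Q|\,w_Q^{-d/p}$ is finite. Set
$$\lambda_Q=\frac{|Q|\,w_Q^{-d/p}}{2W}.$$

Let $Rm$ be the Taylor polynomial of total degree $k$ at $0$ of $I_{[0,1)^d,0}m$. For $Q=a+\ell[0,1)^d\in\mathcal W$ write $m_Q(y)=m(a+\ell y)$. For $x=a+\ell y\in Q$ define
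$$m_n(x)=\begin{cases}(A_{\lfloor\lambda_Qn\rfloor}m_Q)(y)&\text{if }\lambda_Qn\ge N_1,\\ (Rm)(x)&\text{otherwise.}\end{cases}\tag{7}$$
For $n\ge2D$ this uses at most $n/2+D\le n$ values of $m$, again in two stages. The estimate depends on $p$, $d$ and $w$, but not on $C$ or $\mu$. Our main result is the following.

**Theorem 2.** *Let $w$ be positive and nondecreasing and satisfy (4), and let $m_n$ be given by (7). Let $m$ be $(p,C)$-smooth, not necessarily bounded, and let $\mu$ be a probability measure with*
$$M_w=\int w(\|x\|)\,\mu(dx)<\infty.$$
*Then the following hold with a constant $c$ depending only on $p$, $d$ and $w$.*

*a) For all $p>0$ and $n\ge2D$ we have $e_n(m,\mu)\le c\,C\,M_w\,n^{-p/d}$.*

*b) If $p\in\mathbb N$, then*
$$e_n(m,\mu)=o(n^{-p/d})\tag{8}$$
*and*
$$\sum_{n\ge2D}\frac1n\,\big(n^{p/d}e_n(m,\mu)\big)^2\le c\,C^2M_w^2.\tag{9}$$
*In particular, for every $\delta>0$,*
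$$e_n(m,\mu)\le\delta\,\frac{n^{-p/d}}{\sqrt{\log n}}\tag{10}$$
*for all $n$ outside a set of logarithmic density zero.*

Part a) lowers the moment requirement from $\gamma>1+3p$ to $\gamma>p$. It would hold with the first stage alone, and its allocation of points is the one familiar from weighted approximation. The main contribution is part b). The exceptional set in (10) depends on $m$ and $\mu$, so there is no conflict with the minimax bound. By Kohler's Theorem 4, no estimate can make this set finite for all $m$ and $\mu$.

The next theorem shows that (9) cannot be improved, and that part b) has no counterpart for non-integer $p$.

**Theorem 3.** *Let $p,C>0$ and let $(a_n)$ be positive and nonincreasing. If $p\in\mathbb N$, assume also that $\sum_na_n^2/n<\infty$. Then for every sequence $(m_n)$ of estimates there is a bounded $(p,C)$-smooth $m$ with*
$$\liminf_{n\to\infty}\frac{\int_{[0,1]^d}|m_n(x)-m(x)|\,dx}{a_n\,n^{-p/d}}>0.$$

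For non-integer $p$ we may take $a_n=1$. This removes the null sequence from Kohler's Theorem 4 and replaces "infinitely many $n$" by "all large $n$". For integer $p$, Theorem 3 and Theorem 2 with the weight (5) immediately give a characterization.

**Corollary 1.** *Let $p\in\mathbb N$ and $C>0$, and let $(a_n)$ be positive and nonincreasing. The following are equivalent.*

*(i) For every sequence of estimates there are a $(p,C)$-smooth $m$ and a probability measure $\mu$ with a finite moment of some order $\gamma>p$ such that $\liminf_ne_n(m,\mu)/(a_nn^{-p/d})>0$.*

*(ii) $\sum_na_n^2/n<\infty$.*

The second stage of the design is indispensable. Without adaptation, each of (8), (9) and (10) fails for some smooth function and some point mass.

**Theorem 4.** *Let $p\in\mathbb N$, $C>0$ and $0<\varepsilon<1$. For every sequence $(m_n)$ of estimates with non-adaptive designs there are a bounded $(p,C)$-smooth $m$ and a point $x\in[0,1]^d$ such that*
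$$|m_n(x)-m(x)|\ge c\,C\,\varepsilon^{1+p/d}\,n^{-p/d}$$
*for all $n$ in a set of upper logarithmic density at least $1-\varepsilon$.*

Finally, condition (4) is necessary, even for the rate $O(n^{-p/d})$ and a fixed pair $(m,\mu)$.

**Theorem 5.** *Let $p,C>0$, and let $w:[0,\infty)\to(0,\infty)$ be nondecreasing and violate (4). For every sequence of estimates there are a bounded $(p,C)$-smooth $m$ and a probability measure $\mu$ with $\int w(\|x\|)\,\mu(dx)<\infty$ such that*
$$\limsup_{n\to\infty}n^{p/d}e_n(m,\mu)=\infty.$$
*In particular, a finite moment of order $p$ does not suffice.*

## 3 Proofs

### 3.1 Proof of Theorem 1

We need two lemmas. The first collects standard facts on polynomial approximation. Since the spacing of the nodes does not depend on $s$, Lagrange's formula gives
$$\|I_{Q,s}h\|_{\infty,Q}\le c\max_{z\in Z(Q,s)}|h(z)|.\tag{11}$$
By scaling and the equivalence of norms on $\Pi$,
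$$\|q\|_{\infty,Q}+\ell(Q)\sup_{x\in Q}\|\nabla q(x)\|\le c\,\|q\|_{2,Q}\qquad(q\in\Pi).\tag{12}$$

**Lemma 1.** *Let $[f]_p\le1$, let $Q$ be a cube of side $\ell$, and let $s\in[0,1)^d$.*

*a) $\|f-I_{Q,s}f\|_{\infty,Q}\le c\,\ell^p$.*

*b) $|f(x)-(Rf)(x)|\le c\,(1+\|x\|)^p$ for all $x\in\mathbb R^d$.*

*c) If $p\ge1$, then on $Q$ the function $\ell^{-p}(f-P_Qf)$ is bounded by $c$ and has Lipschitz constant at most $c/\ell$.*

**Proof.** Let $T$ be the Taylor polynomial of $f$ of total degree $k$ at a point $x_0$. Taylor's formula (Lemma 1 in Kohler (2014)) gives
$$|f(x)-T(x)|\le c\,\|x-x_0\|^p\qquad(x\in\mathbb R^d).\tag{13}$$
The operators $I_{Q,s}$, $R$ and $P_Q$ are linear and reproduce $T$, so we may replace $f$ by $f-T$ throughout.

For a), take $x_0\in Q$ and use (11) and (13). For b), take $x_0=0$. By (11) and (13), the polynomial $R(f-T)$, whose degree is at most $k$, has coefficients bounded by $c$.

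For c), take $x_0\in Q$. On $Q$, the function $f-T$ is bounded by $c\ell^p$ and has Lipschitz constant at most $c\ell^{p-1}$. The latter holds by definition if $p=1$, and by (13) for the first derivatives of $f$ if $p>1$. By (12), the polynomial $P_Q(f-T)$ satisfies the same two bounds. $\square$

The first inequality of the next lemma is a dyadic form of the estimate of Dorronsoro (1985). We include a proof.

**Lemma 2.** *Let $p\in\mathbb N$ and $[f]_p\le1$. For every dyadic cube $Q\subseteq[0,1)^d$,*
$$\sum_{Q'\subseteq Q,\ Q'\text{ dyadic}}\omega(f,Q')^2\,|Q'|\le c\,|Q|.\tag{14}$$
*Moreover, for all $L\in\mathbb N_0$,*
$$\int_{[0,1)^d}S_L(f,x)^{2d}\,dx\le c.\tag{15}$$

**Proof.** Replacing $f$ by $\ell^{-p}f(a+\ell\,\cdot)$ reduces (14) to the case $Q=[0,1)^d$. Let $T$ be the Taylor polynomial of $f$ of degree $k=p-1$ at $0$. Fix $\chi\in C_c^\infty(\mathbb R^d)$ with $\chi=1$ on $[0,1]^d$, and put $h=\chi\cdot(f-T)$. All weak derivatives of $h$ of order at most $p$ have $L_2(\mathbb R^d)$ norm at most $c$.

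Write $h=\sum_{i\ge0}h_i$ by restricting the Fourier transform of $h$ to $\{\|\xi\|\le1\}$ for $i=0$ and to $\{2^{i-1}<\|\xi\|\le2^i\}$ for $i\ge1$. By Plancherel's theorem,
$$\sum_i4^{ip}\|h_i\|_{L_2}^2\le c,\qquad\|\partial^\alpha h_i\|_{L_2}\le2^{i|\alpha|}\|h_i\|_{L_2}.$$

Consider the seminorms
$$E_j(u)=\Big(\sum_{Q'\in\mathcal Q_j}\int_{Q'}|u-P_{Q'}u|^2\Big)^{1/2}\le\|u\|_{L_2}.$$
The Bramble–Hilbert lemma (Brenner and Scott (2008), Section 4.3) states that for smooth $u$ there is a polynomial $q$ of total degree at most $p$ with
$$\int_{Q'}|u-q|^2\le c\,\ell(Q')^{2p+2}\sum_{|\alpha|=p+1}\int_{Q'}|\partial^\alpha u|^2.$$
Such a $q$ belongs to $\Pi$, so $E_j(h_i)\le c\min\{1,2^{(i-j)(p+1)}\}\|h_i\|_{L_2}$. As $p\ge1$, it follows that
$$2^{jp}E_j(h)\le c\sum_{i\ge0}2^{-|i-j|}\,2^{ip}\|h_i\|_{L_2}.$$
Young's convolution inequality yields $\sum_j4^{jp}E_j(h)^2\le c$. Since $h=f-T$ on the unit cube, this is (14).

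For (15), expand the $d$th power of $S_L(f,x)^2$ and order the cubes by inclusion. The integral is at most
$$d!\sum_{Q^1\supseteq\dots\supseteq Q^d}\omega(f,Q^1)^2\cdots\omega(f,Q^d)^2\,|Q^d|,$$
where the sum runs over chains of dyadic subcubes of $[0,1)^d$. Now apply (14) to the sums over $Q^d,Q^{d-1},\dots,Q^1$ in turn. $\square$

**Proof of Theorem 1.** Since $A_N(tm)=tA_Nm$ for $t>0$, we may assume $C=1$. For $N\in\mathcal N_L$ we have $N^{p/d}\le c2^{Lp}$, so (1) follows from Lemma 1a).

Now let $p\in\mathbb N$ and fix $x$. Abbreviate
$$Q_j=Q_j(x),\quad\omega_j=\omega(m,Q_j),\quad S_L=S_L(m,x),\quad r_L=r_L(x),$$
and put $u_j=2^{jp}(m-P_{Q_j}m)$. By Lemma 1c), $u_j$ is bounded by $c$ on $Q_j$ and has Lipschitz constant at most $c2^j$ there. In particular $\omega_j=\|u_j\|_{2,Q_j}\le c$.

*Step 1: the refinement dominates the square function.* We show that
$$S_L^2\le c\,2^{r_L}.\tag{16}$$
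The map $\omega(\cdot,Q)$ is a seminorm bounded by $\ell(Q)^{-p}\|\cdot\|_{\infty,Q}$. By Lemma 1a), $|\hat m_L-m|\le c2^{-Lp}$ on $[0,1)^d$. Hence, for all $y\in[0,1)^d$,
$$|S_L(\hat m_L,y)-S_L(m,y)|\le c\Big(\sum_{j=0}^L4^{(j-L)p}\Big)^{1/2}\le c.$$
Together with (15) this gives $\rho_L\le c$. It also gives
$$S_L^2\le2V_L(x)+c\le2^{r_L+1}\rho_L+c,$$
and (16) follows.

*Step 2: proof of (2).* Let $N\in\mathcal N_L$ and $j=L+r_L$. Interpolation reproduces $P_{Q_j}m$, so
$$m(x)-(A_Nm)(x)=2^{-jp}\big(u_j-I_{Q_j,s_N}u_j\big)(x).$$
By (11),
$$\Delta_N(m,x)\le c\,2^{-pr_L}\Big(|u_j(x)|+\max_{z\in Z(Q_j,s_N)}|u_j(z)|\Big).\tag{17}$$

If $S_L\to\infty$, then $r_L\to\infty$ by (16), and the right side of (17) tends to zero. Otherwise $\omega_j\to0$. Rescaled to the unit cube, the functions $u_j$ then have a common Lipschitz constant and tend to zero in $L_2$, hence uniformly. Thus $\|u_j\|_{\infty,Q_j}\to0$, and again the right side of (17) tends to zero.

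*Step 3: summation over one block.* Put
$$v_j=\sum_{i\ge j}2^{j-i}\omega_i^2.$$
By (12),
$$\|P_{Q_{i+1}}m-P_{Q_i}m\|_{\infty,Q_{i+1}}=\|P_{Q_{i+1}}(m-P_{Q_i}m)\|_{\infty,Q_{i+1}}\le c\,2^{-ip}\omega_i.$$
Moreover $(P_{Q_i}m)(x)\to m(x)$ by Lemma 1c). Telescoping gives $|u_j(x)|\le c\sum_{i\ge j}2^{(j-i)p}\omega_i$, and the Cauchy–Schwarz inequality yields
$$u_j(x)^2\le c\,v_j.\tag{18}$$

As $s$ runs through $\Sigma_L$, the nodes $Z(Q_j,s)$ run exactly once through the lower corners of a partition of $Q_j$ into $D2^{Ld}$ congruent cubes. On each of these cubes $u_j^2$ oscillates by at most $c2^{-L}$. Therefore
$$2^{-Ld}\sum_{s\in\Sigma_L}\ \sum_{z\in Z(Q_j,s)}u_j(z)^2\le D\big(\omega_j^2+c2^{-L}\big).\tag{19}$$

In $\mathcal N_L$ each shift occurs $N_1(2^d-1)$ times, and $1/N\le N_1^{-1}2^{-Ld}$. The number $r_L$ is the same for all $N\in\mathcal N_L$. Since $\omega_j^2\le v_j$, we obtain from (17)–(19) that
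$$\sum_{N\in\mathcal N_L}\frac{\Delta_N(m,x)^2}N\le c\,4^{-pr_L}\,v_{L+r_L}+c\,2^{-L}.\tag{20}$$

*Step 4: summation over all blocks.* For every $J\in\mathbb N_0$,
$$\sum_{j=0}^Jv_j\le2\sum_{i\le J}\omega_i^2+2\sum_{i>J}2^{J-i}\omega_i^2\le2S_J^2+c.$$
Fix $r\in\mathbb N_0$. For every $L$ with $r_L=r$, (16) gives $S_{L+r}^2\le S_L^2+cr\le c2^r$, and hence $\sum_{j\le L+r}v_j\le c2^r$. Taking the supremum over these $L$, we get
$$\sum_{L:\ r_L=r}v_{L+r}\le c\,2^r.$$
We now sum (20) over $L$, grouping the blocks by the value of $r_L$:
$$\sum_{N\ge N_1}\frac{\Delta_N(m,x)^2}N\le c\sum_{r\ge0}2^{(1-2p)r}+c\le c.$$
This proves (3). $\square$

### 3.2 Proof of Theorem 2

In this subsection $c$ may also depend on $w$. Fix $Q=a+\ell[0,1)^d\in\mathcal W$ and $x=a+\ell y\in Q$. Write $\lambda=\lambda_Q\le1/2$ and
$$\Gamma_n(x)=n^{p/d}|m_n(x)-m(x)|.$$
By the definition of $\lambda_Q$ and (6),
$$\lambda^{-p/d}\ell^p=(2W)^{p/d}w_Q\le c\,w(\|x\|).\tag{21}$$

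If $\lambda n<N_1$, then Lemma 1b), (6) and (21) give
$$\Gamma_n(x)\le c\,C\,n^{p/d}\ell^p\le c\,C\,w(\|x\|)\,(\lambda n)^{p/d}.$$
For these $n$ we have $(\lambda n)^{p/d}\le c$, and also $\sum_{n<N_1/\lambda}(\lambda n)^{2p/d}/n\le c$.

If $\lambda n\ge N_1$, then $N=\lfloor\lambda n\rfloor\ge\lambda n/2$, so
$$\Gamma_n(x)\le(2/\lambda)^{p/d}\,\Delta_N(m_Q,y).$$
A given $N$ arises from at most $2/\lambda$ values of $n$, each at least $N/\lambda$. The sum of $1/n$ over these values is thus at most $2/N$.

The function $m_Q$ is $(p,C\ell^p)$-smooth. Combining the two cases with Theorem 1 and (21), we find
$$\Gamma_n(x)\le c\,C\,w(\|x\|)\qquad(x\in\mathbb R^d,\ n\ge2D).\tag{22}$$
For $p\in\mathbb N$ we find in addition that, for all $x\in\mathbb R^d$,
$$\Gamma_n(x)\to0,\qquad\Big(\sum_{n\ge2D}\frac{\Gamma_n(x)^2}n\Big)^{1/2}\le c\,C\,w(\|x\|).\tag{23}$$

Integrating (22) proves a). Dominated convergence gives (8), and Minkowski's integral inequality applied to (23) gives (9). Finally, (9) and Kronecker's lemma imply
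$$\frac1{\log N}\sum_{n=2D}^N\frac{\log n}{n}\,\big(n^{p/d}e_n(m,\mu)\big)^2\to0\qquad(N\to\infty).$$
Each $n$ that violates (10) contributes at least $\delta^2/n$ to this sum. Hence these $n$ have logarithmic density zero. $\square$

### 3.3 Proof of Theorem 3

As in Antos, Györfi and Kohler (2000) and Kohler (2014), we use bumps with random signs. In those constructions different scales occupy disjoint regions. Here all scales are superimposed, and for integer $p$ a classical martingale stopping argument keeps the derivatives bounded. Constants in this subsection may also depend on $(a_n)$.

Fix a nonzero $g\in C_c^\infty((0,1)^d)$ with $|g|\le1$ and $[g]_p\le1/2$. For a cube $Q=a+\ell[0,1)^d$ put
$$g_Q(x)=\ell^p\,g\big((x-a)/\ell\big).\tag{24}$$
Let $\eta=\int|g|$, and choose an integer $B\ge2$ with $\sum_{i\ge1}B^{-ip}\le\eta/2$. For $j\ge1$ let $\mathcal B_j$ be the partition of $[0,1)^d$ into cubes of side $B^{-j}$, and set
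$$\theta_j=a_{\lceil B^{(j-1)d}/4\rceil}.$$
This sequence is nonincreasing. If $p\in\mathbb N$, then $\sum_j\theta_j^2<\infty$ by Cauchy condensation.

*Step 1: a random smooth function.* Attach independent uniform signs $\sigma_Q$ to all cubes of all the $\mathcal B_j$. We shall declare certain cubes *active*, in such a way that the status of $Q$ depends only on the signs of the cubes strictly containing $Q$. Put
$$f=\sum_{j\ge1}f_j,\qquad f_j=\theta_j\sum_{Q\in\mathcal B_j\text{ active}}\sigma_Q\,g_Q.$$
For $|\alpha|\le k+1$ we have $|\partial^\alpha f_j|\le cB^{-j(p-|\alpha|)}$. So the series converges uniformly, together with its derivatives up to order $k$. We arrange the following two properties.

(A) There is a constant $K>0$ such that $[f]_p\le K$ for all choices of signs.

(B) With probability at least $1/2$, at least half of the cubes of every $\mathcal B_j$ are active.

If $p\notin\mathbb N$, declare all cubes active. Then (B) is trivial. Since $0<\beta<1$, for $|\alpha|=k$ we have
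$$|\partial^\alpha f(x)-\partial^\alpha f(z)|\le c\sum_j\min\big\{B^{-j\beta},\,B^{j(1-\beta)}\|x-z\|\big\}\le c\,\|x-z\|^\beta,$$
which is (A).

If $p\in\mathbb N$, let $\nabla^p$ denote the vector of all partial derivatives of order $p$. Put $Y_0=0$ and
$$Y_j(x)=\sum_{i=1}^j\theta_i\sum_{Q\in\mathcal B_i}\sigma_Q\,\nabla^pg_Q(x).$$
For fixed $x$ this is a martingale with $\mathbf E\|Y_j(x)\|^2\le c\sum_i\theta_i^2$. By Doob's inequality there is a $\tau>0$ such that
$$\mathbf P\Big\{\sup_j\|Y_j(x)\|>\tau\Big\}\le\frac14\qquad\text{for all }x.$$
Declare $Q\in\mathcal B_j$ active if some $x\in Q$ satisfies $\max_{i<j}\|Y_i(x)\|\le\tau$. This depends only on the signs of the cubes strictly containing $Q$. All cubes of $\mathcal B_1$ are active, and so is every cube containing an active cube.

By Fubini's theorem and Markov's inequality, the set
$$G=\Big\{x\in[0,1)^d:\ \sup_j\|Y_j(x)\|\le\tau\Big\}$$
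has measure at least $1/2$ with probability at least $1/2$. Every cube meeting $G$ is active, so (B) holds.

To prove (A), fix $J\ge1$ and $y\in[0,1)^d$. Let $j\le J$ be the last level at which the cube $Q\in\mathcal B_j$ containing $y$ is active. Then
$$\nabla^p(f_1+\dots+f_J)(y)=Y_j(y).$$
The function $Y_{j-1}$ has Lipschitz constant at most $c\sum_{i<j}B^i\le cB^j$, and its norm is at most $\tau$ somewhere in $Q$. Hence $\|Y_{j-1}(y)\|\le\tau+c$. Also $\|Y_j(y)-Y_{j-1}(y)\|\le c$. Since the $f_i$ vanish outside the unit cube, $[f_1+\dots+f_J]_p\le\tau+c$ for all $J$. Letting $J\to\infty$ gives (A).

In both cases, $m=(C/K)f$ is bounded and $(p,C)$-smooth.

*Step 2: one sample size.* Given $n$, let $j\ge1$ be minimal with $B^{jd}\ge4n$. Then $B^{(j-1)d}<4n$, so
$$\theta_j\ge a_n\qquad\text{and}\qquad B^{-jp}\ge c\,n^{-p/d}.\tag{25}$$

Condition on the signs of all levels other than $j$. This determines which cubes of $\mathcal B_j$ are active. On each $Q\in\mathcal B_j$, the function $m$ then equals one of two fixed functions $h_Q^+$, $h_Q^-$, according to the sign $\sigma_Q$. If $Q$ is active, the choice of $B$ gives
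$$\int_Q|h_Q^+-h_Q^-|\ge\frac{2C}K\Big(\eta\,\theta_jB^{-jp}-\sum_{i>j}\theta_iB^{-ip}\Big)|Q|\ge2\delta_n|Q|,\tag{26}$$
where $\delta_n=C\eta\,\theta_jB^{-jp}/(2K)$.

Run the estimate $m_n$, and reveal $\sigma_Q$ whenever a design point falls into $Q\in\mathcal B_j$. The revealed signs determine the whole run, including the function $m_n$. The event that a given run occurs depends only on the signs revealed in that run. Consequently, given the run, the remaining signs of level $j$ are independent and uniform.

Suppose that at least half of the cubes of $\mathcal B_j$ are active. Then the number $M$ of active cubes with unrevealed sign satisfies
$$M\ge\tfrac12B^{jd}-n\ge\tfrac14B^{jd}\ge n.$$
For each such cube, (26) and the triangle inequality show that at least one value of $\sigma_Q$ gives $\int_Q|m_n-m|\ge\delta_n|Q|$. By Hoeffding's inequality, this bound holds on at least $M/4$ cubes, except with conditional probability at most $e^{-M/8}\le e^{-n/8}$. Writing $\Omega_0$ for the event in (B), we conclude that
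$$\mathbf P\Big(\Omega_0\cap\Big\{\int_{[0,1]^d}|m_n-m|\,dx<\frac{\delta_n}{16}\Big\}\Big)\le e^{-n/8}.$$

*Step 3: all sample sizes.* By the Borel–Cantelli lemma, for almost every choice of signs in $\Omega_0$ the error is at least $\delta_n/16$ for all large $n$. Such a choice exists because $\mathbf P(\Omega_0)\ge1/2$. By (25), $\delta_n\ge c\,C\,a_nn^{-p/d}$. $\square$

### 3.4 Proof of Theorem 4

Fix $\varphi\in C^\infty(\mathbb R^d)$ with $[\varphi]_p\le1$ which vanishes for $\|x\|\ge1$ and equals a constant $c_0>0$ for $\|x\|\le1/2$. Let $X$ be uniform on $[0,1]^d$ and let $U_0,U_1,\dots$ be uniform on $[-1,1]$, all independent. Define
$$m(x)=C\sum_{j\ge0}U_j\,2^{-jp}\,\varphi\big(2^j(x-X)\big).$$
The derivatives of order $p$ of the $j$th term vanish outside the annulus $2^{-j-1}<\|x-X\|<2^{-j}$, and these annuli are disjoint. For integer $p$ and smooth $h$ we have $[h]_p=\max_{|\alpha|=k}\sup_x\|\nabla\partial^\alpha h(x)\|$. Hence all partial sums are $(p,C)$-smooth. They converge uniformly together with their derivatives up to order $k$, so $m$ is bounded and $(p,C)$-smooth.

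Given $n$, let $j$ be minimal with $n\,2^d2^{-jd}\le\varepsilon/2$. Then $2^{-j}\ge c(\varepsilon/n)^{1/d}$. The design points of $m_n$ do not depend on $m$. So, with probability at least $1-\varepsilon/2$, none of them lies within distance $2^{-j}$ of $X$.

On this event the data, and hence $m_n(X)$, do not depend on $U_j$. On the other hand, $m(X)$ equals $Cc_02^{-jp}U_j$ plus terms not involving $U_j$. Given such an $X$ and all $U_i$ with $i\ne j$, the probability that
$$|m_n(X)-m(X)|<Cc_02^{-jp}\,\varepsilon/2$$
is therefore at most $\varepsilon/2$.

It follows that, for a suitable $c$, the random set
$$H=\big\{n:\ |m_n(X)-m(X)|\ge c\,C\,\varepsilon^{1+p/d}n^{-p/d}\big\}$$
contains each $n$ with probability at least $1-\varepsilon$. The averages defining the upper logarithmic density lie in $[0,1]$. By Fatou's lemma for the upper limit, this density has expectation at least $1-\varepsilon$. Hence it is at least $1-\varepsilon$ for some realization of $(m,X)$. $\square$

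### 3.5 Proof of Theorem 5

Consider the disjoint cubes $F_j=[2^j,2^{j+1})^d$, $j\in\mathbb N$, and put
$$w_j=w(\sqrt d\,2^{j+1}),\qquad t_j=2^{jd}\,w_j^{-d/p}.$$
Since $w$ is nondecreasing and violates (4), we have $\sum_jt_j=\infty$.

Starting from $f_0=0$ and $n_0=0$, we construct functions $f_i$, sample sizes $n_i$ and points $x_i$. In step $i$, choose a finite set $J_i\subset\mathbb N$ with
$$T_i=\sum_{j\in J_i}t_j\ge4^{id/p}.$$
Take its elements larger than those of the earlier sets, and so large that no $F_j$ with $j\in J_i$ contains a design point from an earlier step. Then choose $n_i>n_{i-1}$ with $n_it_j/T_i\ge2^{jd}$ for all $j\in J_i$. Apply the estimate $m_{n_i}$ to $f_{i-1}$ and call the result $h_i$.

For some $j=j_i\in J_i$, the cube $F_j$ contains at most $N=n_it_j/T_i$ of the design points just used. Divide it into $(\lfloor N^{1/d}\rfloor+1)^d>N$ congruent cubes. One of them, say $Q$, contains no design point. Its side $\ell$ satisfies $2^{j-1}N^{-1/d}\le\ell\le1$, so that
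$$\ell^p\ge2^{-p}\,w_{j_i}\,(T_i/n_i)^{p/d}\ge2^{-p}\,4^i\,w_{j_i}\,n_i^{-p/d}.$$
Let $x_i\in Q$ maximize $|g_Q|$, with $g_Q$ as in (24). Put $f_i=f_{i-1}\pm Cg_Q$, choosing the sign so that
$$|h_i(x_i)-f_i(x_i)|\ge C|g_Q(x_i)|\ge c\,C\,4^i\,w_{j_i}\,n_i^{-p/d}.\tag{27}$$

The limit $m=\lim_if_i$ is a locally finite sum of bumps with disjoint supports, and $|m|\le C$. Each bump has seminorm at most $C/2$, and any two points meet the supports of at most two bumps. Hence $[m]_p\le C$.

By construction, $m$ agrees with $f_{i-1}$ at all design points of step $i$. So $m_{n_i}$ applied to $m$ selects the same points and returns $h_i$. Also $m(x_i)=f_i(x_i)$.

Let $\mu$ put mass $\kappa\,2^{-i}/w_{j_i}$ at $x_i$ for each $i$, where $\kappa>0$ makes the total mass one. This is possible since $w\ge w(0)>0$. As $w(\|x_i\|)\le w_{j_i}$, we have $\int w(\|x\|)\,\mu(dx)\le\kappa$. By (27),
$$n_i^{p/d}\,e_{n_i}(m,\mu)\ge c\,C\,\kappa\,2^i\to\infty\qquad(i\to\infty).\qquad\square$$

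## References

[1] Antos, A., Györfi, L. and Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *Journal of Statistical Planning and Inference*, **83**, pp. 91–100.

[2] Bauer, B., Devroye, L., Kohler, M., Krzyżak, A. and Walk, H. (2017). Nonparametric estimation of a function from noiseless observations at random points. *Journal of Multivariate Analysis*, **160**, pp. 93–104.

[3] Brenner, S. C. and Scott, L. R. (2008). *The Mathematical Theory of Finite Element Methods*, 3rd edition. Springer, New York.

[4] Brown, L. D., Low, M. G. and Zhao, L. H. (1997). Superefficiency in nonparametric function estimation. *Annals of Statistics*, **25**, pp. 2607–2625.

[5] Bull, A. D. (2013). Spatially-adaptive sensing in nonparametric regression. *Annals of Statistics*, **41**, pp. 41–62.

[6] Dorronsoro, J. R. (1985). A characterization of potential spaces. *Proceedings of the American Mathematical Society*, **95**, pp. 21–31.

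[7] Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Lecture Notes in Mathematics 1730, Springer, Berlin.

[8] Jones, P. W. (1990). Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, **102**, pp. 1–15.

[9] Kohler, M. (2014). Optimal global rates of convergence for noiseless regression estimation problems with adaptively chosen design. *Journal of Multivariate Analysis*, **132**, pp. 197–208. Statements are quoted from the preprint of September 20, 2013.

[10] Kohler, M. and Krzyżak, A. (2013). Optimal global rates of convergence for interpolation problems with random design. *Statistics and Probability Letters*, **83**, pp. 1871–1879.

[11] Krieg, D. and Ullrich, M. (2026). Approximation of functions: Optimal sampling and complexity. arXiv:2602.02066.

[12] Kritzer, P., Pillichshammer, F., Plaskota, L. and Wasilkowski, G. W. (2020). On alternative quantization for doubly weighted approximation and integration over unbounded domains. *Journal of Approximation Theory*, **256**. arXiv:1907.04015.

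[13] Kuo, F. Y., Plaskota, L. and Wasilkowski, G. W. (2016). Optimal algorithms for doubly weighted approximation of univariate functions. *Journal of Approximation Theory*, **201**, pp. 30–47.

[14] Plaskota, L., Wasilkowski, G. W. and Zhao, Y. (2008). The power of adaption for approximating functions with singularities. *Mathematics of Computation*, **77**, pp. 2309–2338.

[15] Traub, J. F., Wasilkowski, G. W. and Woźniakowski, H. (1988). *Information-Based Complexity*. Academic Press, New York.

[16] Wasilkowski, G. W. and Woźniakowski, H. (2001). Complexity of weighted approximation over $\mathbb R^d$. *Journal of Complexity*, **17**, pp. 722–740.
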